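\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\piref}{\pi_{\mathsf{ref}}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\rstar}{r^\star}
\newcommand{\Jhat}{\widehat{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\erm}{\varepsilon_{\mathtt{RM}}}
\newcommand{\Reg}{\mathtt{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
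\newcommand{\alg}{\texttt{HandicapBoN}}
\newcommand{\itp}{\texttt{InferenceTimePessimism}}

\title{How Many Samples Does Pessimism Need?\\
Exact Regret and Instance-Optimal Compute in Inference-Time Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting among sampled responses with an imperfect reward model calls for both regularization and
compute. For rewards in $[0,R]$, root-mean-squared reward error $\eps$ and coverage $C$,
\citet{huang25} obtain regret $O(\eps\sqrt C)$ from $\widetilde O(R\sqrt C/\eps)$ samples.
We strengthen their theorem and determine how much compute it requires.
\begin{enumerate}
\item We give an algorithm, \alg, whose regret is at most $\eps\sqrt{C-1}$ once the budget reaches
$1+R\sqrt{C-1}/\eps$. This is \emph{exactly} the minimax regret with unlimited compute.
\item The algorithm stops early, and its expected number of queries is optimal up to a constant
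\emph{for every reward model}, provided the base policy has no large atoms. If a policy with
coverage $C$ earns the maximal reward, this number is at most $3C$, however small $\eps$ is.
\item For $C\ge2$ we find the minimax regret at every budget $N$, up to a factor that tends to one
as the regret becomes small relative to $R$. It has a sharp transition at $N=R\sqrt{C-1}/(2\eps)$.
\end{enumerate}
The lower bounds hold even if the algorithm knows the base policy and may evaluate the reward model
at responses of its choice.
\end{abstract}

\section{Introduction}

A language model can be improved without retraining by generating several responses and letting a
reward model choose one. The usual rule, Best-of-N, takes the highest score. As $N$ grows, this
rule increasingly selects the responses whose quality the reward model overstates \citep{gao23}.

\citet{huang25} formalized the problem as \emph{inference-time alignment} and proposed \itp. That
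algorithm estimates the normalizer of a $\chi^2$-regularized policy and then applies rejection
sampling. Their main result (Theorem 4.1) states that, for a regularization parameter $\beta>0$,
\begin{equation}\label{eq:old}
N\gtrsim \frac R\beta\log\frac{R}{\beta\erm}
\quad\Longrightarrow\quad
J(\pistar)-J(\pihat)\lesssim \sqrt{\cC^{\pistar}\erm^2}+\beta\,\cC^{\pistar}+\frac{\erm^2}{\beta}.
\end{equation}
Here $J$ is the expected true reward, $\erm^2$ is the mean-squared error of the reward model, and
$\cC^{\pistar}$ is the coverage coefficient of the comparator. They show that the tuned regret is
optimal up to a constant. On compute, they give an instance with $R=1$ and
$\cC^{\pistar}=\widetilde O(1)$ that needs $\widetilde\Omega(1/\erm)$ queries.

\paragraph{Our questions.}
The budget in \eqref{eq:old} is spent on every prompt, whether or not a good response appears
early. It is also known to be necessary only in a worst case, and up to logarithms. We ask:
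\begin{itemize}
\item[\textbf{Q1:}] \textbf{Compute per instance.} \emph{For a given base policy and reward model,
how many queries does a guarantee like \eqref{eq:old} cost?}
\item[\textbf{Q2:}] \textbf{Regret per budget.} \emph{What is the minimax regret with $N$ queries,
and when do further queries stop helping?}
\end{itemize}

\subsection{Contributions}

\paragraph{The skyline with its constant (Section~\ref{sec:framework}).}
A short argument shows that no amount of compute gives worst-case regret below $\eps\sqrt{C-1}$.
We work in a query model strong enough to cover search and guided decoding that access the reward
model on complete responses.

\paragraph{An exact, instance-optimal algorithm (Section~\ref{sec:alg}).}
\alg{} is Best-of-N with a uniform random penalty on every candidate except the first. With
$N\ge1+R/\beta$, its regret is at most
\[
\frac\beta2\big(\cC^{\pistar}-1\big)+\frac{\erm^2}{2\beta}.
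\]
This implies \eqref{eq:old}, removes the logarithm from the budget, and meets the skyline with no
finite-sample loss. The expected number of queries is at most an explicit quantity $\cN_\beta$
that depends on the instance and can be smaller than $R/\beta$ by an arbitrary factor. Conversely,
any algorithm with the regret guarantee in \eqref{eq:old} pays order $\cN_\beta$ on
\emph{every} instance whose base policy has atoms of mass $O(1/\cN_\beta)$.

\paragraph{The regret--compute curve (Section~\ref{sec:curve}).}
Let $N^\star=R\sqrt{C-1}/(2\eps)$. For $N\le N^\star$ we show that the minimax regret is
asymptotically $\frac{R(C-1)}{4N}+\frac{N\eps^2}{R}$. For $N\ge N^\star$ it is asymptotically
the skyline.

\subsection{Related Work}

The closest work is \citet{huang25}, whose framework we use. The pairing of $\chi^2$-regularization
with mean-squared reward error comes from there and from \citet{huang24}. Later papers change the
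objective or add requirements. \citet{di25} study Pass@$k$. \citet{sriraman26} study win rate under
a pairwise notion of error. \citet{hsu26} adapt a Tsallis regularizer to the tail of the scores.
\citet{jain26} make \itp{} differentially private, with a budget at least that of \eqref{eq:old}.
To our knowledge, no earlier work on the problem in \eqref{eq:old} attains the exact minimax regret
at a finite budget, determines the sharp dependence on the budget, or gives instance-optimal query
complexity.

The ingredients of our algorithm have precedents. Maximizing perturbed scores gives Soft
Best-of-N when the noise is Gumbel \citep{verdun25,aminian25,jain26}, and \citet{liu26} use
exponential noise. These choices correspond to exponential tilting. Uniform perturbations are
classical in online learning \citep{kalai05}, as is the view of perturbation as regularization
\citep{abernethy14}. Generating the noise in sorted order, and stopping when no later candidate can
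win, is the device behind A$^*$ sampling and ordered random coding \citep{maddison14,theis22}.
Other stopping rules for inference-time sampling are studied by \citet{kalayci25} and
\citet{singh26}. Our lower bounds hide a set that few queries will hit, as in \citet{block23} and
\citet{huang25}.

\section{The Inference-Time Alignment Framework}\label{sec:framework}

We fix a prompt and drop it from the notation. An \emph{instance} consists of a base policy $\piref$
with full support on a countable set $\cY$, a reward model $\rhat:\cY\to[0,R]$, and an unobserved
true reward $\rstar:\cY\to[0,R]$. For a policy $\pi\in\Delta(\cY)$, let
\[
J(\pi)=\E_\pi[\rstar],\qquad \Jhat(\pi)=\E_\pi[\rhat],\qquad
\cC^\pi=\sum_y\frac{\pi(y)^2}{\piref(y)},\qquad \erm^2=\E_{\piref}[(\rhat-\rstar)^2].
\]
If an algorithm's output has law $\pihat$, its regret against $\pistar$ is
$\Reg=J(\pistar)-J(\pihat)$.

\begin{definition}[Query models]
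A \emph{sample-and-evaluate query} \citep{huang25} returns a fresh $y\sim\piref$ together with
$\rhat(y)$ and $\piref(y)$. An \emph{evaluation algorithm} knows $\piref$, queries $\rhat$ at
adaptively chosen responses, halts almost surely, and may output any response. In both models $T$
denotes the number of queries.
\end{definition}

An evaluation algorithm can simulate sample-and-evaluate queries at equal cost. Our algorithms use
the weaker model and ignore the likelihoods. Our lower bounds hold in the stronger model.

Define the minimax regret
\[
V_N(C,\eps)=\inf_{\text{algorithms}}\ \sup\big\{\Reg:\ \erm\le\eps,\ \cC^{\pistar}\le C\big\}.
\]
The supremum is over instances and comparators, and the infimum is over sample-and-evaluate
algorithms with $T\le N$. All our statements about $V_N$ remain true if the infimum is instead over
evaluation algorithms with $\E T\le N$ on every instance.

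\subsection{A Skyline with the Right Constant}

The following is a worst-case version of Proposition 2.3 of \citet{huang25}, with a sharp constant.

\begin{proposition}[Skyline]\label{prop:skyline}
If $C>1$ and $0\le\eps\le R\sqrt{C-1}/C$, then $V_N(C,\eps)\ge\eps\sqrt{C-1}$ for every $N$.
\end{proposition}

The condition on $\eps$ says that the skyline is at most $R(1-1/C)$. Some such condition is needed,
since regret never exceeds $R$.

\paragraph{Additional notation.}
We write $z_+=\max\{z,0\}$. The constants in $O(\cdot)$ and $\lesssim$ are absolute.

\section{An Instance-Optimal Algorithm: Best-of-N with Handicaps}\label{sec:alg}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} subtracts a \emph{handicap} from each candidate's score and returns the
best handicapped candidate. The first candidate has handicap zero. The others have independent
uniform handicaps and are generated in increasing order of handicap, so each must overcome about
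$\beta$ more than its predecessor. Sampling ends when even the score $R$ could not take the lead.
Stopping therefore does not change the output.

\begin{algorithm}[ht]
\caption{Best-of-N with handicaps (\alg)}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{input:} base policy $\piref$, reward model $\rhat$, budget $N\ge2$, parameter $\beta>0$.
\State Draw $N-1$ independent uniform points in $[0,(N-1)\beta]$. Sort them as
$U_{(1)}<\dots<U_{(N-1)}$.
\State Draw $\widehat y\sim\piref$ and set $b\gets\rhat(\widehat y)$.
\For{$i=1,\dots,N-1$}
  \If{$R-U_{(i)}\le b$} \textbf{break} \EndIf
  \State Draw $y\sim\piref$.
  \If{$\rhat(y)-U_{(i)}>b$} set $\widehat y\gets y$ and $b\gets\rhat(y)-U_{(i)}$. \EndIf
\EndFor
\State \textbf{return} $\widehat y$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

The cost of an instance is measured by
\begin{equation}\label{eq:complexity}
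\cN_\beta=\cN_\beta(\piref,\rhat)
=\inf_{\pi}\Big\{\cC^\pi+\frac{2\big(R-\Jhat(\pi)\big)}{\beta}\Big\}.
\end{equation}
This quantity is small when some well-covered policy scores close to $R$. The algorithm does not
need to know it.

\begin{theorem}[Guarantee for \alg]\label{thm:main}
Let $\beta>0$ and $N\ge1+R/\beta$. On every instance and for every comparator $\pistar$, \alg{}
satisfies
\begin{equation}\label{eq:main}
J(\pistar)-J(\pihat)\le\frac\beta2\big(\cC^{\pistar}-1\big)+\frac{\erm^2}{2\beta}.
\end{equation}
Its number of queries satisfies $T\le N$ and $\E T\le\min\{\cN_\beta,\ 1+R/\beta\}$.
\end{theorem}

\begin{corollary}[Exact minimax regret at a finite budget]\label{cor:main}
Let $C>1$, $\eps>0$, $\beta=\eps/\sqrt{C-1}$ and $N\ge1+R\sqrt{C-1}/\eps$. Whenever $\erm\le\eps$
and $\cC^{\pistar}\le C$, \alg{} satisfies
\[
\Reg\le\eps\sqrt{C-1}
\qquad\text{and}\qquad
\E T\le 3C+\frac{2\sqrt{C-1}}{\eps}\big(R-J(\pistar)\big).
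\]
If also $\eps\le R\sqrt{C-1}/C$, then $V_N(C,\eps)=\eps\sqrt{C-1}$.
\end{corollary}

Neither the regret bound nor the bound on $\E T$ grows with $N$. In particular the algorithm is
scaling-monotonic in the sense of \citet{huang25}. Since \eqref{eq:main} is linear in
$\cC^{\pistar}$ and $\erm^2$, it can be averaged over prompts with a single $\beta$.

The saving in compute can be much more than a logarithm. Suppose that $\rstar$ indicates correctness,
$R=1$, and $\piref$ is correct with probability $p\in(0,1)$. Let $\pistar$ be $\piref$ conditioned
on correctness, so $C=1/p$ and $J(\pistar)=1$. Then $\E T\le3/p$ for every $\eps$. The budget in
\eqref{eq:old} is at least of order $1/(\eps\sqrt p)$, which diverges as the reward model improves.

\paragraph{Lower bounds and instance-optimality.}
No algorithm with a comparable regret guarantee is substantially cheaper, even on a single reward
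model for which it was designed.

\begin{theorem}[Query lower bound on every instance]\label{thm:instance}
Fix $\piref$, $\beta>0$ and $K\ge1/2$, and let $\alpha=\max_y\piref(y)$. Suppose an evaluation
algorithm satisfies
\begin{equation}\label{eq:K}
\Reg\le K\big(\beta\,\cC^{\pistar}+\erm^2/\beta\big)
\qquad\text{for all }\rhat,\rstar:\cY\to[0,R]\text{ and all }\pistar.
\end{equation}
Then, when it is run on any reward model $\rhat$,
\[
1+\E T\ \ge\ \min\Big\{\frac{\cN_\beta(\piref,\rhat)}{644K^2},\ \frac1{10\alpha}\Big\}.
\]
\end{theorem}

The regret bounds in \eqref{eq:old} and \eqref{eq:main} both have the form \eqref{eq:K} with an
absolute constant $K$. So when $\alpha\lesssim1/\cN_\beta$, the optimal value of $1+\E T$ is of
order $\cN_\beta$, which answers \textbf{Q1}. A dependence on $\alpha$ is unavoidable: if $\piref$
is uniform, then $1/\alpha$ evaluations reveal all of $\rhat$.

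\paragraph{Overview of analysis.}
\itp{} approximates the policy with density $(\rhat-\lambda)_+/\beta$ relative to $\piref$, where
$\lambda$ is a normalizer. We show that the density of \alg{} is exactly
$\E(\rhat-\Lambda)_+/\beta$ for a \emph{random} threshold $\Lambda$. For a given value of $\Lambda$,
the function $(\rhat-\Lambda)_+/\beta$ is not normalized. Its total mass, however, has a scaled Beta
law that does not depend on the instance. The fluctuations of $\Lambda$ lower the expected score,
while averaging over them lowers the $\chi^2$-divergence. The Beta law lets us compare the two
effects without losing a constant (Lemma~\ref{lem:key}). No concentration inequality is used, so
no logarithm appears. The same representation gives the exact formula $\E T=(R-\E\Lambda)/\beta$.

\section{Understanding Smaller Budgets: A Sharp Transition}\label{sec:curve}

We now turn to \textbf{Q2}. With $N^\star=R\sqrt{C-1}/(2\eps)$, read as $\infty$ if $\eps=0$, define
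\[
H_N(C,\eps)=\min_{\beta\ge R/(2N)}\Big\{\frac\beta2(C-1)+\frac{\eps^2}{2\beta}\Big\}
=\begin{cases}
\dfrac{R(C-1)}{4N}+\dfrac{N\eps^2}{R}, & N\le N^\star,\\[2ex]
\eps\sqrt{C-1}, & N\ge N^\star.
\end{cases}
\]

\begin{theorem}[Minimax regret at every budget]\label{thm:curve}
There is an absolute constant $c$ such that, for all $C\ge2$, $\eps\ge0$ and $N\ge1$,
\[
\left|\frac{V_N(C,\eps)}{H_N(C,\eps)}-1\right|\le c\left(\frac{H_N(C,\eps)}{R}\right)^{1/3}.
\]
\end{theorem}

For example, let $\eps\sqrt{C-1}/R\to0$ and $N/N^\star\to\rho>0$. The ratio of the minimax regret to
the skyline tends to $(\rho+1/\rho)/2$ if $\rho<1$, and to $1$ if $\rho\ge1$. Thus $N^\star$ is the
asymptotically sharp budget for reaching the skyline. By Corollary~\ref{cor:main}, any budget of at
least $2N^\star+1$ reaches it exactly.

The lower bound uses a binary verifier that recognizes only some of the correct responses. The upper
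bound again uses uniform handicaps. Their range can now be as short as $R/2$, so rare high-scoring
responses receive less weight than the proof of Theorem~\ref{thm:main} requires. The constraint
$\rstar\le R$ limits how much such responses can be underrated, and this compensates for the missing
weight.

\section{Conclusion}

Uniform handicaps make Best-of-N exactly minimax optimal at a finite budget, with an expected cost
that is optimal on each instance with small atoms. Our results are theoretical, and they leave
several questions open.
\begin{itemize}
\item \emph{Tuning.} As in \citet{huang25}, the best $\beta$ depends on $C$ and $\eps$. Can it be
learned from a small number of true-reward labels?
\item \emph{Parallelism.} The stopping rule is sequential. How many rounds of batched generation
are needed to keep the expected cost at $O(\cN_\beta)$?
\item \emph{Large regret.} Theorem~\ref{thm:curve} is sharp when the regret is small relative to
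$R$. We do not know the exact value of $V_N$ for $N<2N^\star+1$.
\end{itemize}

\appendix
\part*{Proofs}

Throughout, write $\mu=\piref$, $t=\rhat$ and $s=\rstar$. Let $\ip fg=\E_\mu[fg]$, with norm
$\|\cdot\|$. We identify a policy $\pi$ with its density $v=\pi/\mu$, so that $\cC^\pi=\|v\|^2$,
$\Jhat(\pi)=\ip vt$ and $J(\pi)=\ip vs$. Policies with infinite coverage can be ignored. The symbol
$\E_\mu$ averages over responses, and a plain $\E$ averages over all other randomness.

\section{Random Thresholds}\label{app:threshold}

\subsection{The Key Inequality}

Fix $\beta>0$, an integer $n\ge1$ and a cap $\ell\in(0,\infty]$. For $\lambda\in\mathbb R$, define
\begin{equation}\label{eq:defs}
\omega_\lambda=\min\{(t-\lambda)_+,\ell\},\qquad
Z(\lambda)=\frac{\E_\mu\omega_\lambda}{\beta},\qquad
A(\lambda)=1-\frac{Z(\lambda)}{n}.
\end{equation}
Suppose $Z(\lambda_0)=n$ for some $\lambda_0$. On $[\lambda_0,\infty)$ the function $A$ is continuous
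and nondecreasing, with $A(\lambda_0)=0$ and $A(R)=1$. Let $\Lambda\in[\lambda_0,R]$ have
distribution function $A^{n-1}$ on $[\lambda_0,\infty)$. For $n=1$ this means $\Lambda=\lambda_0$.
Set
\begin{equation}\label{eq:defs2}
w=\frac{\E\,\omega_\Lambda}{\beta},\qquad m=\E\Lambda,\qquad
Q_0=\frac{\E\|\omega_\Lambda\|^2}{2\beta},\qquad
Q=\E\int_\Lambda^\infty Z=\int_{\lambda_0}^\infty ZA^{n-1}.
\end{equation}
Integrating $\omega_u$ over $u\ge\lambda$ for each response gives
\begin{equation}\label{eq:intZ}
\int_\lambda^\infty Z=\frac1\beta\ip{\omega_\lambda}{t-\lambda-\omega_\lambda/2}
\ \ge\ \frac{\|\omega_\lambda\|^2}{2\beta}.
\end{equation}

\begin{lemma}\label{lem:key}
The function $w$ is a density, $\beta\|w\|^2\le2Q_0$, and $\ip wt=m+Q_0+Q/n$. Moreover,
\begin{equation}\label{eq:key}
\ip wt-\frac\beta2\|w\|^2\ \ge\ m+\frac\beta2.
\end{equation}
\end{lemma}

\begin{proof}
Let $X=Z(\Lambda)=n(1-A(\Lambda))$. Since $A$ is continuous, $A(\Lambda)$ is distributed as the
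maximum of $n-1$ independent uniform variables on $[0,1]$, read as $0$ if $n=1$. Hence
\[
\E X=1,\qquad \E X^2=\frac{2n}{n+1},\qquad \operatorname{Var}X=\frac{n-1}{n+1}.
\]
In particular $\E_\mu w=1$. For $u\ge\lambda_0$,
\[
\E\big[(X-1)\one\{\Lambda\le u\}\big]=\int_0^{A(u)}(n-1-na)\,d(a^{n-1})
=\frac{n-1}{n}\,Z(u)A(u)^{n-1}.
\]
Using $\E(X-1)=0$ and $\Lambda-\lambda_0=\int_{\lambda_0}^\infty\one\{\Lambda>u\}\,du$, we obtain
$\E[\Lambda X]=m-\frac{n-1}{n}Q$. The identity in \eqref{eq:intZ} can be written as
\[
\frac1\beta\ip{\omega_\lambda}{t}
=\lambda Z(\lambda)+\frac{\|\omega_\lambda\|^2}{2\beta}+\int_\lambda^\infty Z.
\]
Taking expectations at $\lambda=\Lambda$ gives $\ip wt=m+Q_0+Q/n$.

Next, the inequality $\|f\|^2\ge(\E_\mu f)^2$ gives
\[
Q_0-\frac\beta2\|w\|^2=\frac{\E\|\omega_\Lambda-\beta w\|^2}{2\beta}
\ge\frac\beta2\operatorname{Var}X=\frac\beta2\cdot\frac{n-1}{n+1}.
\]
Together with \eqref{eq:intZ}, it also gives $Q\ge Q_0\ge\frac\beta2\E X^2=\frac{\beta n}{n+1}$.
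Therefore
\[
\ip wt-\frac\beta2\|w\|^2\ge m+\frac\beta2\cdot\frac{n-1}{n+1}+\frac{\beta}{n+1}=m+\frac\beta2.
\qedhere
\]
\end{proof}

\subsection{The Output Law of \alg}

\begin{lemma}\label{lem:law}
Let $n=N-1$ and $L=n\beta\ge R$. Take $\ell=\infty$ and $\lambda_0=\E_\mu t-L$ in
\eqref{eq:defs}--\eqref{eq:defs2}. Then the output of \alg{} has density $w$, and
$\E T=(R-m)/\beta\le1+R/\beta$.
\end{lemma}

\begin{proof}
Since $\lambda_0\le0\le t$, we have $Z(\lambda_0)=L/\beta=n$, as required.

The algorithm can be realized as follows. Draw independent $y_0,\dots,y_n\sim\mu$, set $U_0=0$, and
draw $U_1,\dots,U_n$ independently and uniformly from $[0,L]$. Inspect the slots in increasing order
of $U_i$. The output maximizes $t(y_i)-U_i$, and ties have probability zero.

Let $F$ be the distribution function of $t$ under $\mu$. For $\lambda\ge0$ we have
$(t-\lambda)_+\le L$, so for $i\ge1$,
\[
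\P\big(t(y_i)-U_i\le\lambda\big)=1-\E_\mu(t-\lambda)_+/L=A(\lambda).
\]
A response with score $\tau\in[0,R]$ placed in slot $0$ therefore wins with probability $A(\tau)^n$.
In a slot $i\ge1$, its best competitor has a nonnegative handicapped score, with distribution
function $FA^{n-1}$ on $[0,\infty)$. Since $\tau\le L$, it wins with probability
$L^{-1}\int_0^\tau FA^{n-1}$. Summing over slots, the output density is $W(t)$, where
\[
W(\tau)=A(\tau)^n+\frac1\beta\int_0^\tau FA^{n-1}.
\]
The function $A$ is Lipschitz with $A'=(1-F)/L$ almost everywhere, so
$A(\tau)^n=\beta^{-1}\int_{\lambda_0}^\tau(1-F)A^{n-1}$. Also $F=0$ on $(-\infty,0)$. Hence
\begin{equation}\label{eq:W}
W(\tau)=\frac1\beta\int_{\lambda_0}^\tau A^{n-1}=\frac{\E(\tau-\Lambda)_+}{\beta},
\end{equation}
which proves the first claim.

Slot $0$ is always queried. A slot $i\ge1$ is queried exactly when $R-U_i$ exceeds the handicapped
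scores of all slots with smaller handicap. The number $R-U_i$ always exceeds those of the slots with
larger handicap. So, almost surely, a slot is queried if and only if it would win were its score
replaced by $R$. Summing over slots gives $\E T=W(R)$. This equals $(R-m)/\beta$ by \eqref{eq:W},
and it is at most $1+R/\beta$ by the definition of $W$.
\end{proof}

\section{Proofs from Section~\ref{sec:framework}}

\begin{proof}[Proof of Proposition~\ref{prop:skyline}]
Let $\mu$ be uniform on $M$ points and let $p=\lceil M/C\rceil/M$, with $M$ large enough that $p<1$.
Set $a=\min\{R,\eps/\sqrt{p(1-p)}\}$ and $t\equiv ap$. Given an algorithm, let $B$ consist of the
$pM$ responses it is least likely to output on this input, so that $\pihat(B)\le p$.

Take $s=a\one_B$ and $\pistar=\mu(\cdot\mid B)$. Then $\erm=a\sqrt{p(1-p)}\le\eps$,
$\cC^{\pistar}=1/p\le C$ and $\Reg\ge a(1-p)$. As $M\to\infty$ we have $p\to1/C$. By the condition
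on $\eps$, also $a\to\eps C/\sqrt{C-1}$. Thus $a(1-p)\to\eps\sqrt{C-1}$.
\end{proof}

\section{Proofs from Section~\ref{sec:alg}}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the notation of Lemma~\ref{lem:law}.

\textbf{Regret.} Let $v$ be the density of $\pistar$. For every response,
$t-\beta w=\E\min\{t,\Lambda\}\le m$. By Young's inequality and \eqref{eq:key},
\begin{align*}
\Reg&=\ip{v-w}{t}+\ip{v-w}{s-t}
\le\ip{v-w}{t}+\frac\beta2\|v-w\|^2+\frac{\erm^2}{2\beta}\\
&=\ip{v}{t-\beta w}-\Big(\ip wt-\frac\beta2\|w\|^2\Big)+\frac\beta2\|v\|^2+\frac{\erm^2}{2\beta}\\
&\le m-\Big(m+\frac\beta2\Big)+\frac\beta2\,\cC^{\pistar}+\frac{\erm^2}{2\beta}.
\end{align*}
This is \eqref{eq:main}.

\textbf{Queries.} It remains to show $\E T\le\cN_\beta$. Let $v$ be any density, and put
$C=\|v\|^2$ and $d=R-\ip vt$. For $\lambda=R-a$ with $a>0$, we have $(t-\lambda)_+\le a$. By
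Cauchy--Schwarz,
\[
(a-d)_+\le\ip{v}{(t-\lambda)_+}\le\sqrt{Ca\,\E_\mu(t-\lambda)_+}.
\]
Hence $\E_\mu(t-\lambda)_+\ge(a-d)_+^2/(Ca)\ge(a-2d)_+/C$. For $\lambda\ge\lambda_0$ this gives
\[
0\le A(\lambda)\le1-\frac{(a-2d)_+}{LC},
\]
and in particular $a\le2d+LC$. By \eqref{eq:W},
\[
\beta\,\E T=\int_{\lambda_0}^RA^{n-1}
\le2d+\int_0^{LC}\Big(1-\frac{u}{LC}\Big)^{n-1}du=2d+\beta C.
\]
Taking the infimum over $v$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Substituting $\beta$ into \eqref{eq:main} gives the regret bound. By Cauchy--Schwarz,
$\Jhat(\pistar)\ge J(\pistar)-\eps\sqrt C$. Choosing $\pi=\pistar$ in \eqref{eq:complexity} gives
\[
\cN_\beta\le C+2\sqrt{C(C-1)}+\frac{2(R-J(\pistar))}{\beta},
\]
which implies the query bound. The last claim follows from Proposition~\ref{prop:skyline}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}

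We lower the true reward where the algorithm tends to place its output, and plant perfect responses
in a block that it is unlikely to inspect.

\begin{proof}
Fix $t=\rhat$, and let $\nu=1+\E T$ for the run on $t$. We may assume $\nu<1/(10\alpha)$. Put
$k=\lceil4\nu\rceil\le5\nu$, so that $\alpha<1/(2k)$.

Partition $\cY$ into $k$ blocks, each of mass at least $1/(2k)$. To do this, fill each of the first
$k-1$ blocks until its mass first reaches $1/(2k)$. Each then has mass less than $1/k$, so the
remaining responses have mass more than $1/k$ and form the last block.

\textbf{The alternative instances.} Let $S$ be the set of responses queried or output in the run on
$t$. The event $\mathcal E=\{|S|\le2\nu\}$ has probability at least $1/2$. Let $w$ be the density
of the output conditional on $\mathcal E$, and set
\[
\gamma=\frac{\beta}{8K},\qquad e=\min\{t,\gamma w\}.
\]
For each block $B$, define a reward model $t_B$ and a true reward $s_B$. On $B$, let $t_B=s_B=R$.
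Outside $B$, let $t_B=t$ and $s_B=t-e$. Both take values in $[0,R]$, and the mean-squared error is
at most $\|e\|^2\le\gamma\ip we$. The comparator $\mu(\cdot\mid B)$ has true reward $R$ and coverage
at most $2k$.

Couple all runs through the same internal randomness. If $S\cap B=\emptyset$, the run on $t_B$
coincides with the run on $t$, and its output lies outside $B$. On $\mathcal E$, the set $S$ misses
at least half of the blocks. Since $R-s_B\ge0$, the regret averaged over blocks is at least
$\frac14\ip{w}{R-t+e}$. By \eqref{eq:K},
\[
\tfrac14\ip{w}{R-t+e}\le2Kk\beta+\tfrac18\ip we.
\]
As $R-t\ge0$, it follows that
\begin{equation}\label{eq:loss}
\ip{w}{R-t+e}\le16Kk\beta.
\end{equation}

\textbf{A policy witnessing $\cN_\beta$.} Let $G=\{\gamma w\le t\}$ and $b=\ip{w}{\one_{G^c}}$. Then
$v=w\one_G+b$ is a density, and
\[
\|v\|^2=\|w\one_G\|^2+2b(1-b)+b^2\le\|w\one_G\|^2+1,\qquad
\ip{v}{R-t}\le\ip{w\one_G}{R-t}+bR.
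\]
We have $e=\gamma w$ on $G$ and $e=t$ outside $G$. Using $\gamma\le\beta/2$ in the last step,
\begin{align*}
\ip{w}{R-t+e}&=\ip{w\one_G}{R-t}+\gamma\|w\one_G\|^2+bR\\
&\ge\ip{v}{R-t}+\gamma(\|v\|^2-1)\ \ge\ \gamma(\cN_\beta-1).
\end{align*}
With \eqref{eq:loss}, this gives $\cN_\beta\le1+128K^2k\le1+640K^2\nu\le644K^2\nu$.
\end{proof}

\section{Proofs from Section~\ref{sec:curve}}

This appendix proves Theorem~\ref{thm:curve}. By rescaling, assume $R=1$. Write $D=C-1\ge1$ and
$H=H_N(C,\eps)$. We must show $|V_N-H|=O(H^{4/3})$. Since $0\le V_N\le1$, we may assume that $H$ is
below a sufficiently small absolute constant.

\subsection{Lower Bound}

Let $P=\max\{\eps^2,D/(4N^2)\}$ and $p=P-\eps^2$. Checking the two cases in the definition of $H$
gives
\[
\sqrt{DP}-Np=H,\qquad \sqrt{DP}\le2H.
\]
Let $\mu$ be uniform on $M$ points. Choose disjoint sets $B_1$ and $B_2$ uniformly at random, with
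masses $p$ and $\eps^2$. Formally, we round both masses down to multiples of $1/M$ and let
$M\to\infty$. The bound below is continuous in the masses.

Let $B=B_1\cup B_2$, $t=\one_{B_1}$ and $s=\one_B$, so that $\erm\le\eps$. Let $\pistar$ be uniform
on $B$ and uniform on its complement, with
\[
\pistar(B)=q=P+\sqrt{DP(1-P)}.
\]
We have $q\le1$ because $H$ is small, and $\cC^{\pistar}=1+(q-P)^2/(P(1-P))=C$.

Consider an evaluation algorithm with $\E T\le N$ on every instance. Its run on the zero reward model
is independent of $(B_1,B_2)$. That run queries a point of $B_1$ with probability at most $Np$, and
outputs a point of $B$ with probability $P$. Unless it queries $B_1$, it coincides with the run on
$t$. So $J(\pihat)\le Np+P$ on average over the sets, and for some choice of them
\[
\Reg\ge\sqrt{DP(1-P)}-Np\ge H-P\sqrt{DP}\ge H-8H^3.
\]

\subsection{Upper Bound}

We first record a regret bound that uses the constraint $s\le1$.

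\begin{lemma}\label{lem:bounded}
Let $w$ be a bounded density satisfying \eqref{eq:key} for some $m$. Let $\lambda\in\mathbb R$ and
$\kappa=(t-\beta w-\lambda)_+$. For every density $v$,
\[
\ip{v-w}{s}\le\frac\beta2(\|v\|^2-1)+\frac{\|s-t\|^2}{2\beta}
+\lambda-m+\frac{1}{2\beta}\E_\mu\big[2(1-\lambda)\kappa-\kappa^2\big].
\]
\end{lemma}

\begin{proof}
Let $g=t-\beta w\le1$. Since $v\ge0$, we have
$v(s-\lambda)-\frac\beta2v^2\le(s-\lambda)_+^2/(2\beta)$. Completing the square in $s$ then gives,
pointwise,
\[
(v-w)(s-\lambda)-\frac\beta2v^2-\frac{(s-t)^2}{2\beta}
\le-w(t-\lambda)+\frac\beta2w^2+\frac{(s-\lambda)_+^2-(s-g)^2}{2\beta}.
\]
We claim that the last numerator is at most $2(1-\lambda)\kappa-\kappa^2$. This bound is
nonnegative, because either $\kappa=0$ or $0<\kappa\le1-\lambda$. If $g\le\lambda$ or
$s\le\lambda$, the numerator is nonpositive. Otherwise it equals $2(s-\lambda)\kappa-\kappa^2$, and
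$s\le1$. This proves the claim. Now apply $\E_\mu$ and use \eqref{eq:key}.
\end{proof}

\textbf{The algorithm.} Let $\beta=\max\{\eps/\sqrt D,\,1/(2N)\}$, so that
$H=\beta D/2+\eps^2/(2\beta)$. Then
\[
\beta\le2H,\qquad \beta C\le4H,\qquad \eps^2\le2\beta H,\qquad \eps\sqrt D\le H,\qquad 1/N\le4H.
\]
If $(N-1)\beta\ge1$, Theorem~\ref{thm:main} gives $V_N\le H$. Otherwise $L=N\beta$ lies in
$[1/2,2]$. In that case draw $N$ responses, give \emph{each} an independent handicap uniform on
$[0,L]$, and return the one with the best handicapped score.

Use \eqref{eq:defs}--\eqref{eq:defs2} with $n=N$, $\ell=L$ and $\lambda_0=-L$. Then $A$ is the
distribution function of one handicapped score, and $\Lambda$ is distributed as the maximum of $N-1$
such scores. A response placed in a given slot wins with probability $\E\,\omega_\Lambda/L$. So the
output has density $w$, and Lemma~\ref{lem:key} applies.

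We record three facts. First, $t-\Lambda\le1+L\le3L$. With \eqref{eq:intZ}, this gives
\begin{equation}\label{eq:f1}
(t-\Lambda)_+\le3\omega_\Lambda,\qquad Q\le5Q_0.
\end{equation}
Second, for an independent copy $\Lambda'$ of $\Lambda$, Jensen's inequality and $1-A^{N-1}\le Z$
give
\begin{equation}\label{eq:f2}
\E(m-\Lambda)_+=\E(\Lambda-m)_+\le\E(\Lambda-\Lambda')_+=\int A^{N-1}(1-A^{N-1})\le Q.
\end{equation}
Third, the smallest of $N-1$ handicaps has mean $L/N=\beta$, so $m\ge-\beta$.

Fix an instance with $\|s-t\|\le\eps$ and a comparator $v$ with $\|v\|^2\le C$.

\textbf{Step 1: Reduction to $Q=O(H)$.} By \eqref{eq:f1} and Cauchy--Schwarz,
\[
\ip vt\le m+\E\ip{v}{(t-\Lambda)_+}\le m+3\sqrt{2\beta CQ_0}\le m+3\sqrt{8HQ_0}.
\]
By Lemma~\ref{lem:key}, $\ip wt\ge m+Q_0$ and
\[
\ip{v-w}{s-t}\le\eps\big(\|v-1\|+\|w-1\|\big)\le\eps\sqrt D+\eps\|w\|\le H+2\sqrt{HQ_0}.
\]
Hence $\Reg\le H+11\sqrt{HQ_0}-Q_0$, which is at most $H$ if $Q_0\ge121H$. From now on assume
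$Q_0<121H$. Then $Q=O(H)$ by \eqref{eq:f1}.

\textbf{Step 2: Choice of $\lambda$.} Let $\delta=H^{1/3}\le1/4$ and $\theta=m+\delta$. We have
$t-\beta w=\phi(t)$ for the nondecreasing function
\[
\phi(\tau)=\E\min\{\tau,\Lambda\}+\xi(\tau),\qquad \xi(\tau)=\E(\tau-L-\Lambda)_+.
\]
Apply Lemma~\ref{lem:bounded} with $\lambda=\phi(\theta)=m-\E(\Lambda-\theta)_++\xi(\theta)$. This
gives
\begin{equation}\label{eq:decomp}
\Reg\le H+\underbrace{\xi(\theta)}_{\mathrm{(T1)}}
-\underbrace{\E(\Lambda-\theta)_+}_{\mathrm{(T2)}}
+\underbrace{\frac1{2\beta}\E_\mu\big[2(1-\lambda)\kappa-\kappa^2\big]}_{\mathrm{(T3)}}.
\end{equation}
We will show that (T1) is negligible and that (T2) pays for (T3).

We also need two tail bounds. For $a\in[\delta,1/2]$, \eqref{eq:f2} gives
$\P(\Lambda\le m+a/2)\ge1-2Q/a\ge1/2$. On this event $\omega_\Lambda\ge a/2$ wherever $t>m+a$. Hence
$\mu(t>m+a)\le16\beta Q_0/a^2$. Taking $a=\delta$ and $a=1/2$ yields
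\begin{equation}\label{eq:mass}
\mu(t>\theta)=O(\beta\delta),\qquad \mu(t>m+L)=O(\beta H).
\end{equation}

\textbf{Step 3: The term (T1).} The winner's score $t$ is at least its handicapped score, which
stochastically dominates $\Lambda$. By \eqref{eq:f2}, $\pihat(t\ge m-1/8)\ge1-8Q\ge1/2$.
Cauchy--Schwarz then gives
\[
\mu(t\ge m-1/8)\ge\frac{1}{4\|w\|^2}\ge\frac{\beta}{8Q_0},
\qquad\text{and so}\qquad Z(m-1/4)\ge\frac{1}{64Q_0}.
\]
Since $A^{N-1}\le e^{-Z/2}$, we get $\P(\Lambda\le m-1/4)\le e^{-1/(128Q_0)}=O(H^2)$. The variable
$(\theta-L-\Lambda)_+$ is at most $2$, and it vanishes unless $\Lambda\le m-1/4$. Thus
$\mathrm{(T1)}=O(H^2)$.

\textbf{Step 4: The term (T2).} For $u\ge\theta$, \eqref{eq:mass} gives
$N(1-A(u))\le N\mu(t>\theta)=O(\delta)$. Using $1-(1-a)^j\ge ja(1-ja)$ and $1/N=O(\delta)$, we obtain
\[
\mathrm{(T2)}=\int_\theta^\infty(1-A^{N-1})\ge(1-O(\delta))\int_\theta^\infty Z.
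\]
As $\mathrm{(T2)}\le Q=O(H)$, it follows that $\mathrm{(T2)}\ge\int_\theta^\infty Z-O(\delta H)$.

Let $f(z)=z_+^2-(z-L)_+^2$. This function is nonnegative and $4$-Lipschitz. By \eqref{eq:intZ},
$\int_\theta^\infty Z=\E_\mu f(t-\theta)/(2\beta)$. Restricting to $\{t>m+L\}$ and using
\eqref{eq:mass},
\begin{equation}\label{eq:T2}
\mathrm{(T2)}\ge\frac{1}{2\beta}\E_\mu\big[f(t-m)\one\{t>m+L\}\big]-O(\delta H).
\end{equation}

\textbf{Step 5: The term (T3).} Since $\phi$ is nondecreasing, $\kappa=0$ unless $t>\theta$. Consider
a response with $t>\theta$, and put $z=t-m$ and $\zeta=(z-L)_+\le1/2+\beta$. By \eqref{eq:f2},
\[
\kappa=\phi(t)-\phi(\theta)\le\E(\Lambda-\theta)_++\xi(t)\le\zeta+2Q\le1,
\qquad \lambda\ge m-Q\ge-\beta-Q.
\]
The map $u\mapsto2u-u^2$ is nondecreasing and $2$-Lipschitz on $[0,1]$. Therefore
\[
2(1-\lambda)\kappa-\kappa^2\le2\zeta-\zeta^2+O(H).
\]
If $z\le L$, then $\zeta=0$. If $z>L$, the condition $L\ge1/2$ gives $2\zeta\le2z-1\le z^2$, and so
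$2\zeta-\zeta^2\le f(z)$. This inequality is what fixes the constant in $N^\star$. Integrating over
$\{t>\theta\}$ and using \eqref{eq:mass},
\begin{equation}\label{eq:T3}
\mathrm{(T3)}\le\frac{1}{2\beta}\E_\mu\big[f(t-m)\one\{t>m+L\}\big]+O(\delta H).
\end{equation}

Substituting Step 3, \eqref{eq:T2} and \eqref{eq:T3} into \eqref{eq:decomp} gives
$\Reg\le H+O(H^{4/3})$. Together with the lower bound, this proves Theorem~\ref{thm:curve}. \qed

\end{document}
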